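\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Wass}{\mathcal W_2}
\newcommand{\Qcal}{\mathcal Q}

\title{Certified Transportability via a Single Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A causal effect measured in one population can be bounded in another if the two are known to be close. Felekis, Giampouras, Zennaro and Damoulas prove this for linear causal models: any linear transport map yields a certified interval for every Lipschitz query, uniformly over shifts of the mechanisms and the environment. They treat Gaussian and empirical environments separately, and their Gaussian proof passes through an intermediate law, the Wasserstein triangle inequality and two coupling estimates. We give one short proof of both cases. It couples the noises once, takes the norm of the residual, and uses nothing about the Wasserstein distance beyond its definition. The proof does not need Gaussianity, and it reduces the Gaussian half-width by a factor of up to two, to a value that is best possible in terms of the same three quantities. It also shows that the reduced interval at the identity map lies inside the interval certified by every other map.
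\end{abstract}

\section{Introduction}
\label{sec:introduction}

An agronomist has measured the effect of irrigation on yield in one region and is asked about a second, where no trial has been run. The soil there may respond differently to water, which is a shift of \emph{mechanism}. The weather may follow a different distribution, which is a shift of \emph{environment}. The theory of \emph{transportability} decides when an effect in such a target population is determined by the available data \citep{pearl2014}, and \emph{partial transportability} bounds it when it is not \citep{jalaldoust2024}.

\citet{felekis2026} approach the problem through causal abstraction \citep{rubenstein2017} and its distributionally robust form \citep{felekis2025}. They apply a single map to all interventional distributions of the source. Their main result, in Section~9 of their paper, bounds the error of this map over all admissible targets by a transport term, a mechanism term and an environment term, and so certifies an interval for each Lipschitz query. The only proof we know is theirs, and most of its work lies in the Gaussian case. There they change the mechanism first and the environment second, estimate each change with its own coupling, and join the estimates by the Wasserstein triangle inequality. The two estimates are instances of standard bounds for pushforward measures, under a change of map \citep{sagiv2019} and under a change of input law \citep[Theorem~3.2]{ernst2020}.

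We make both changes at once. A data matrix and a random vector are both square-integrable functions, so once the source and target noises are placed on a common space, the Gaussian and empirical cases are the same calculation. The ingredients are not new. The three-term identity below is the one that \citet[Appendix~E]{felekis2026} use for data matrices. Comparing two structural models by coupling their noises is a standard device, used for example by \citet[Section~4.2]{cheridito2023}. Our observation is that this identity, evaluated on a coupling, makes the separate Gaussian argument unnecessary and gives a stronger bound. The paper is organised around the following contributions.

\begin{itemize}[leftmargin=1.5em]
\item \textbf{One proof for all certificates} (Section~\ref{sec:proof}). We derive the Gaussian and empirical certificates and the query intervals from a single inequality, with no loss in hypotheses or constants. The directional certificate follows from the same identity.
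\item \textbf{A sharp half-width} (Sections~\ref{sec:proof} and~\ref{sec:tight}). For transport, mechanism and environment terms $t,m,e$, the proof replaces the Gaussian bound $(4t^2+4m^2+2e^2)^{1/2}$ by $t+m+e$. We show that this sum cannot be improved.
\item \textbf{The role of the transport map} (Section~\ref{sec:tight}). The interval obtained without transporting at all is contained in the interval obtained from any map.
\end{itemize}
Appendix~\ref{app:exact} briefly treats the characterisation of exact transport from the same paper, which is independent of the certificates.

\section{Background}
\label{sec:background}

\subsection{Linear additive noise models}

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The source model is $X=WX+U$, with $W\in\mathbb R^{d\times d}$ strictly lower triangular. A target replaces $W$ by $W+\Delta W$, where $\Delta W$ belongs to a given set $\mathcal A_W$ of strictly lower triangular matrices.

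A \emph{query pair} $(\iota,O)$ consists of an intervention $\iota$ and a set $O$ of $k$ output coordinates. Let $R$ be the diagonal matrix with zeros at the intervened nodes and ones elsewhere, and let $S\in\{0,1\}^{k\times d}$ select the coordinates in $O$. The source and target \emph{propagators} and the \emph{stability modulus} are
\[
A:=(I-RW)^{-1},\qquad A':=\bigl(I-R(W+\Delta W)\bigr)^{-1},\qquad
\alpha:=\sup_{\Delta W\in\mathcal A_W}\|A'-A\|_2 .
\]
We suppress their dependence on the query pair, and assume $\alpha<\infty$, since the certificates are otherwise vacuous. A \emph{transport map} is any matrix $T\in\mathbb R^{d\times d}$. Put
\[
B:=S(T-I)A,\qquad D:=S(A'-A),\qquad \kappa:=\|SA\|_2+\alpha .
\]
Since $S$ selects rows and $SA'=SA+D$, we have
\begin{equation}
\|D\|_2\le\alpha,\qquad \|SA'\|_2\le\kappa .
\label{eq:operator}
\end{equation}

\subsection{Environments and certificates}

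For a vector-valued function $Z$ on a measure space, write $\|Z\|:=(\int|Z|^2)^{1/2}$. This is the $L^2$ norm, and $\|MZ\|\le\|M\|_2\|Z\|$ for every matrix $M$. Both distances of interest are expressed through it. A matrix with $N$ columns is a function on $\{1,\dots,N\}$ with counting measure, and then $\|Z\|=\|Z\|_F$. The Wasserstein distance $\Wass(\rho,\rho')$ is by definition the infimum of $\|V-U\|$ over \emph{couplings}, that is, over random vectors $U\sim\rho$ and $V\sim\rho'$ on a common probability space.

Each of the following settings specifies the admissible targets, a transported output $Y(T)$, a target output $Y'$, a distance between outputs and a certificate $\delta$.

\begin{defn}[Gaussian setting]
The source environment is $\rho=\mathcal N(\mu,\Sigma)$. An admissible target consists of $\Delta W\in\mathcal A_W$ and a Gaussian law $\rho'$ with $\Wass(\rho,\rho')\le\varepsilon$. The outputs are the pushforward laws $Y(T):=(STA)_\#\rho$ and $Y':=(SA')_\#\rho'$, and $\dist:=\Wass$. The certificate is $\delta:=(4t^2+4m^2+2e^2)^{1/2}$, where
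\[
t:=\bigl(|B\mu|^2+\|\Sigma\|_2\|B\|_F^2\bigr)^{1/2},\qquad
m:=\alpha\bigl(|\mu|^2+k\|\Sigma\|_2\bigr)^{1/2},\qquad
e:=\kappa\varepsilon .
\]
\end{defn}

\begin{defn}[Empirical setting]
The source environment is a matrix $U^s\in\mathbb R^{d\times N}$ of noise samples. An admissible target consists of $\Delta W\in\mathcal A_W$ and $\Theta\in\mathbb R^{d\times N}$ with $\|\Theta\|_F\le\varepsilon\sqrt N$. The outputs are the matrices $Y(T):=STAU^s$ and $Y':=SA'(U^s+\Theta)$, and $\dist$ is the Frobenius distance. The certificate is $\delta:=t+m+e$, where
\[
t:=\|BU^s\|_F,\qquad m:=\alpha\|U^s\|_F,\qquad e:=\kappa\varepsilon\sqrt N .
\]
\end{defn}

These are exactly the certificates $\delta^{\rho}_{\iota,O}(T)$ and $\delta^{U}_{\iota,O}(T)$ of \citet{felekis2026}. They also confine the shifts to a set $\mathcal K$ of nodes. This only removes targets, and we do not need it until Section~\ref{subsec:linear}.

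\section{Certified Intervals from a Single Coupling}
\label{sec:proof}

Parts (i) and (ii) below are the model-level certificates and the query-level theorem of \citet{felekis2026}. In the Gaussian setting, the middle term of \eqref{eq:main} strengthens them.

\begin{theorem}[Certified query intervals]
\label{thm:main}
In either setting, for every transport map $T$, every query pair and every admissible target,
\begin{equation}
\dist\bigl(Y',Y(T)\bigr)\;\le\;t+m+e\;\le\;\delta .
\label{eq:main}
\end{equation}
Consequently:
\begin{enumerate}[label=(\roman*)]
\item For every finite family $\Qcal$ of query pairs,
\[
\sup_{\textnormal{admissible targets}}\ \frac1{|\Qcal|}\sum_{(\iota,O)\in\Qcal}\dist\bigl(Y',Y(T)\bigr)^2
\;\le\;\frac1{|\Qcal|}\sum_{(\iota,O)\in\Qcal}\delta^2 .
\]
\item If $\Phi$ is $L$-Lipschitz with respect to $\dist$, then the target query $Q':=\Phi(Y')$ and the transported query $Q(T):=\Phi(Y(T))$ satisfy
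\[
|Q'-Q(T)|\le L(t+m+e)\le L\delta .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For square-integrable $\mathbb R^d$-valued functions $U,V$ on a common measure space,
\begin{equation}
SA'V-STAU=-\underbrace{BU}_{\text{transport}}+\underbrace{DU}_{\text{mechanism}}+\underbrace{SA'(V-U)}_{\text{environment}} .
\label{eq:identity}
\end{equation}
Taking norms and using \eqref{eq:operator},
\begin{equation}
\|SA'V-STAU\|\le\|BU\|+\|DU\|+\kappa\|V-U\| .
\label{eq:norm}
\end{equation}
In the empirical setting, take $U=U^s$ and $V=U^s+\Theta$. The left side is $\dist(Y',Y(T))$ and the right side is at most $t+m+e=\delta$.

In the Gaussian setting, take any coupling $(U,V)$ of $\rho$ and $\rho'$. Then $SA'V\sim Y'$ and $STAU\sim Y(T)$, so the left side is at least $\dist(Y',Y(T))$. For any row vector $w$,
\[
\mathbb E(wU)^2=(w\mu)^2+w\Sigma w^\top\le(w\mu)^2+\|\Sigma\|_2|w|^2 .
\]
Summing over the rows of $B$ gives $\|BU\|\le t$. Summing over the rows of $D$ gives $\|DU\|\le m$, because $|D\mu|\le\alpha|\mu|$ and each of the $k$ rows has length at most $\alpha$. The infimum of $\kappa\|V-U\|$ over couplings is at most $e$, which proves the first inequality in \eqref{eq:main}. The second is Cauchy--Schwarz:
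\[
(t+m+e)^2\le\bigl(\tfrac14+\tfrac14+\tfrac12\bigr)\bigl(4t^2+4m^2+2e^2\bigr)=\delta^2 .
\]

Since $\delta$ does not depend on the target, squaring and averaging \eqref{eq:main} gives (i). Multiplying it by $L$ gives (ii).
\end{proof}

\begin{remark}[Non-Gaussian environments]
The proof uses only the mean and covariance of $\rho$. The Gaussian case therefore holds unchanged for all laws $\rho,\rho'$ with finite second moments and $\Wass(\rho,\rho')\le\varepsilon$. Singular covariances and dependent noise coordinates are allowed, so latent confounding is covered.
\end{remark}

\begin{remark}[Intervention values]
The values assigned by $\iota$ may be inserted into the noise, as in \citet[Section~8.2]{felekis2026}. This replaces $U,V$ by $RU+x_\iota$ and $RV+x_\iota$, where $x_\iota$ holds the assigned values and is zero elsewhere. The difference $V-U$ becomes $R(V-U)$ and the covariance $\Sigma$ becomes $R\Sigma R$, and neither grows in norm. All our bounds thus hold under this convention, with $u\mapsto Ru+x_\iota$ applied to $\mu$ and to the columns of $U^s$.
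\end{remark}

\paragraph{Comparison with the earlier proof.}
The calculation for data matrices and the final passage to (i) and (ii) are as in \citet{felekis2026}. The table shows what becomes of the Gaussian argument in their Appendix~E.

\begin{center}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}p{8.2cm}p{6.2cm}@{}}
\toprule
\textbf{Step in the earlier proof} & \textbf{Here}\\
\midrule
An intermediate Gaussian law & Not needed\\
The triangle inequality for $\Wass$, usually proved by gluing couplings \citep[Chapter~6]{villani2009} & Only the $L^2$ triangle inequality, in the line shared with the empirical case\\
One coupling for the change of mechanism, and a second to show that pushforward is Lipschitz in $\Wass$ & One arbitrary coupling, substituted into \eqref{eq:norm}\\
Trace formulas, the semidefinite order and a Frobenius--spectral comparison & One scalar second moment, summed over rows\\
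Two uses of $(x+y)^2\le2x^2+2y^2$, carried through the estimates & One final line, needed only to recover the weaker constants\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Specialisation to linear queries}
\label{subsec:linear}

Taking means in \eqref{eq:identity}, in place of norms, gives the directional certificate of \citet{felekis2026}. In the Gaussian setting, let $h$ be the mean of $\rho'$ minus $\mu$. In the empirical setting, let $\mu$ and $h$ be the column averages of $U^s$ and $\Theta$. Let $M_{\mathcal K}$ be the diagonal projection onto the shifted nodes.

\begin{corollary}[Directional certificate]
\label{cor:directional}
Let $\Phi$ be the population or sample mean of $y\mapsto c^\top y$, and put $q:=S^\top c$. Every admissible target with $h=M_{\mathcal K}h$ satisfies
\[
|Q'-Q(T)|\le|q^\top(T-I)A\mu|
+\sup_{\Delta W\in\mathcal A_W}|q^\top(A'-A)\mu|
+\varepsilon\sup_{\Delta W\in\mathcal A_W}|M_{\mathcal K}A'^\top q| .
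\]
\end{corollary}

\begin{proof}
Multiplying \eqref{eq:identity} by $c^\top$ and averaging gives
\[
Q'-Q(T)=-q^\top(T-I)A\mu+q^\top(A'-A)\mu+(M_{\mathcal K}A'^\top q)^\top h .
\]
The length of the mean of $V-U$ is at most its root mean square, so $|h|\le\varepsilon$ in both settings. Apply Cauchy--Schwarz to the last term.
\end{proof}

\section{Tightness of the Certificates}
\label{sec:tight}

Theorem~\ref{thm:main} leaves two choices open: how to combine the three terms, and which map to use. We first show that the sum is the best combination.

\begin{proposition}[Sharpness]
\label{prop:sharp}
For all $t_0,m_0,e_0\ge0$ there is a family of two-node Gaussian instances, each with a $1$-Lipschitz query and an admissible target, along which
\[
(t,m,e)\to(t_0,m_0,e_0),\qquad Q'-Q(T)\to t_0+m_0+e_0 .
\]
Hence any continuous function of $(t,m,e)$ that can replace $t+m+e$ in Theorem~\ref{thm:main}(ii) is everywhere at least $t+m+e$.
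\end{proposition}

\begin{proof}
Take the graph $X_1\to X_2$ with edge weight $n$, no intervention, and the mean of $X_2$ as the query. Let both nodes be shifted and let the weight change by at most $m_0$, so that $\alpha=m_0$. Set
\[
\mu=(1,0)^\top,\qquad \Sigma=n^{-2}I,\qquad \varepsilon=e_0/n,\qquad T=\operatorname{diag}(1,\,1-t_0/n).
\]
Then $SA=(n,1)$ and $B=-t_0(1,1/n)$, so
\[
t=t_0\sqrt{1+n^{-2}+n^{-4}},\qquad m=m_0\sqrt{1+n^{-2}},\qquad e=e_0\,\frac{\sqrt{n^2+1}+m_0}{n}.
\]
The target with weight $n+m_0$ and noise translated by $(\varepsilon,0)^\top$ is admissible, and
\[
Q'-Q(T)=(n+m_0)(1+e_0/n)-(n-t_0)=t_0+m_0+e_0+m_0e_0/n .
\]
Let $n\to\infty$.
\end{proof}

With the sum as half-width, the identity is the best map. Write $[x\pm r]$ for $[x-r,x+r]$.

\begin{corollary}[Nested intervals]
\label{cor:nested}
For every $L$-Lipschitz query, every admissible target and every $T$,
\[
Q'\in\bigl[Q(I)\pm L(m+e)\bigr]\subseteq\bigl[Q(T)\pm L(t+m+e)\bigr]\subseteq\bigl[Q(T)\pm L\delta\bigr].
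\]
\end{corollary}

\begin{proof}
The terms $m$ and $e$ do not depend on the map, and $t$ vanishes at the identity. The membership is therefore Theorem~\ref{thm:main}(ii) at $I$. The first inclusion follows from $|Q(T)-Q(I)|\le L\|BU\|\le Lt$, and the second from \eqref{eq:main}.
\end{proof}

\begin{remark}
The directional intervals are nested in the same way, since the first term in Corollary~\ref{cor:directional} equals $|Q(T)-Q(I)|$ and the others do not involve $T$. A learned map can still give a better point estimate, for example when $\mathcal A_W$ is not centred at zero. These certificates cannot register that gain, because they measure every shift from the source.
\end{remark}

\section{Conclusion}

The certified intervals of \citet{felekis2026} follow from one identity between source and target residuals. Its $L^2$ norm gives the Gaussian and empirical certificates, and its mean gives the directional one. Keeping the three terms as a sum shortens the proof, gives the sharp half-width, and shows that the transport map only recentres and widens the interval.

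\paragraph{Limitations.}
Proposition~\ref{prop:sharp} concerns bounds that depend on the model only through $t,m,e$. For a particular graph and ambiguity set, the true range of a query can be much narrower. As in the original theorem, the modulus $\alpha$ is part of the statement, and estimating it is a separate task.

\paragraph{Future work.}
Measuring mechanism shifts from the centre of $\mathcal A_W$ would allow a certificate to benefit from a directional prior. It would be useful to know when a diagonal transport map can realise that benefit.

\appendix
\section{Exact transportability}
\label{app:exact}

\citet[Section~4]{felekis2026} also characterise when a product kernel transports the source exactly, by an induction over partially transformed laws. We record a condensed form of their argument, in which the induction is recognised as the chain rule.

Let $C_1,\dots,C_n$ be the \emph{districts} of the causal graph, that is, the classes of nodes joined by latent confounding. In the Markovian case they are single nodes. As in their paper, assume that the districts are ordered so that the parents of each lie in earlier ones. Fix an intervention that acts on all or none of the nodes of each district, with source and target laws $P_s$ and $P_t$. Let $p_r$ be the point mass at the assigned value if $C_r$ is intervened upon, and otherwise the target mechanism of $C_r$ given its parents. Distinct districts have independent noises, so $P_t=\prod_r p_r$.

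Let $K=\prod_rK_r$ be a Markov kernel acting separately on each district, and let $P^r$ be the law obtained by applying $K_1,\dots,K_r$ to $P_s$. The kernel is \emph{stagewise preserving} if, under $P^r$, each non-intervened $X_{C_r}$ has the same conditional law given all earlier districts as given its parents.

\begin{proposition}[Assembly]
For a stagewise preserving kernel, $P_sK=P_t$ if and only if, for every $r$, the conditional law of $X_{C_r}$ given its parents under $P^r$ is almost surely $p_r$.
\end{proposition}

\begin{proof}
Every condition on $P^r$ involves only the first $r$ districts, which the later kernels leave untouched. We may therefore replace each $P^r$ by $P:=P_sK$. If $P=P_t$, the conditions hold by the factorisation of $P_t$. Conversely, together with stagewise preservation they say that $p_r$ is the conditional law of $X_{C_r}$ given all earlier districts under $P$. The chain rule gives $P=\prod_rp_r=P_t$.
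\end{proof}

Applied to each intervention, this gives their Markovian theorem in full, and their semi-Markovian theorem when no district is split.

\begin{remark}[Split districts]
Their Assumption~1 forbids splitting only the shifted districts, and this is not enough. Let $H$ be a latent fair bit, $X=H$ and $Y=Z\cdot(X\oplus H)$. Here $Z$ is an independent bit with mean $1/3$ in the source and $2/3$ in the target. The districts are $\{Z\}$, which is shifted, and $\{X,Y\}$, which is not. Let $K$ flip $Z$ and fix $(X,Y)$. Without intervention, $(X,Y)=(H,0)$ and the transport is exact. Under $\operatorname{do}(X=0)$ the condition on $\{Z\}$ holds, and their statement imposes none on the split district. Yet $Y=1$ has probability $1/6$ after transport and $1/3$ in the target.
\end{remark}

\end{document}
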